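\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The sharp signal threshold for rank determination in reduced rank regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how strong the signal must be for the rank of a multivariate regression to be estimated consistently, when the rank may grow as fast as the dimensions. The errors are independent Gaussian with a common variance, and the fixed design is arbitrary. Let $h$ and $m$ be the smaller and the larger of the design rank and the number of responses, and let $h\to\infty$. For every upper bound on the rank and every aspect ratio, we find the exact minimax threshold for the smallest non-zero singular value of the mean matrix. With no bound on the rank, its square is $\sigma^2\min_{s>0}(hs+m/s)\{1+s/(1+s^2)\}$, which is $3\sigma^2h$ when $m=h$. Above the threshold, a new tuning rule makes the adaptive nuclear norm estimator rank consistent, provided that $\sigma$ is known or estimated accurately enough. Below it, no procedure is uniformly consistent. If ranks proportional to $h$ are allowed, the transition is all-or-nothing: below the threshold, every procedure misses the rank of some admissible matrix by a power of $h$ with probability tending to one.
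\end{abstract}

\section{Introduction}

Suppose that $q$ responses and $p$ predictors are recorded on $n$ units and follow the model
\begin{equation}\label{model}
\B Y=\B X\B C+\B E,
\end{equation}
where $\B X$ is a fixed $n\times p$ matrix of rank $r_x$, $\B C$ is an unknown $p\times q$ matrix, and $\B E$ has independent $N(0,\sigma^2)$ entries. Write $d_i(\cdot)$ for the $i$th largest singular value, and put $h=\min(r_x,q)$ and $m=\max(r_x,q)$. The number of latent factors that link the responses to the predictors is $r^*=r(\B{XC})$. This is the rank of $\B C$ when $\B X$ has full column rank, and in general it is the smallest rank of a coefficient matrix with the same mean. Determining it has been part of reduced rank regression since \citet{anderson}.

In high dimensions, \citet{bunea} estimate $r^*$ by rank penalization, and \citet{chen} do so by penalizing an adaptively weighted sum of singular values. Both methods count the singular values of the least squares fit that exceed a cutoff. The consistency theorem of \citet{chen} needs $d_{r^*}(\B{XC})>2\sigma(\sqrt h+\sqrt m)$. \citet{bing} let the cutoff adapt to $\sigma$ and to the rank, again under a condition of order $\sigma(\sqrt h+\sqrt m)$. These conditions are sufficient, and they leave open how much signal the problem itself requires.

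For bounded rank the answer is known. A signal singular value produces an outlier when it exceeds $\sigma(hm)^{1/4}$ \citep{baik,benaych,kargin}, and below that level its presence cannot be tested consistently \citep{onatski,montanari,johnstone}. These lower bounds compare a spiked model with pure noise. When the rank is proportional to $h$, both hypotheses contain a signal of large rank, and the likelihood ratio is a quotient of two high-rank spherical integrals. We know of no earlier sharp lower bound in this regime.

We find the threshold for every rank bound and every aspect ratio. In the square case with unrestricted rank it is $\sqrt3\,\sigma\sqrt h$, compared with $\sigma\sqrt h$ for bounded rank and $4\sigma\sqrt h$ in the condition of \citet{chen}. In general it lies between $\sigma(hm)^{1/4}$ and $\sqrt3\,\sigma(hm)^{1/4}$.

The main contribution is the lower bound, whose proof uses neither likelihood asymptotics nor limit theorems for random matrices. Certain derivatives of the power function of an invariant test are divided differences of its gradient. Bessel's inequality bounds them, and rational approximation then shows that a signal singular value can be moved to zero while small changes in the others hide the move. For the upper bound, we give a rule that locates the gap between signal and noise from one singular value decomposition. The rule can be used to tune the adaptive nuclear norm estimator.

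\section{The signal threshold}\label{sec2}

Put $N=\sqrt{hm}$, $\alpha=m-h$, $\beta=\sqrt{h/m}$ and $x_i=d_i^2(\B{XC})/\sigma^2$ for $i=1,\ldots,h$. For $x>0$ different from all the $x_i$, define
\begin{equation}\label{kappa}
a=\sum_{i=1}^h\frac{x}{(x-x_i)^2},\qquad b=\sum_{i=1}^h\frac{x_i}{(x-x_i)^2},\qquad
\kappa(x)=b+\sqrt{a(a+\alpha/x)}.
\end{equation}
The inequality $\kappa(x)<1$ is a form of the condition for a gap in the limiting spectrum of an information-plus-noise matrix \citep{dozier}. If $r$ of the $x_i$ equal $t$ and the others vanish, then $\kappa(ut)=K(u,r)/t$ for $0<u<1$, where
\[
K(u,r)=\frac{r}{(1-u)^2}+\left\{\frac{h-r}{u}+\frac{ru}{(1-u)^2}\right\}^{1/2}\left\{\frac{m-r}{u}+\frac{ru}{(1-u)^2}\right\}^{1/2}.
\]
For a rank bound $1\le\bar r\le h$, let
\begin{equation}\label{threshold}
T(\bar r)=\min_{0<u<1}\ \max_{0\le r\le\bar r}K(u,r),
\end{equation}
with $r$ ranging over real numbers. The signal threshold will be $\sigma\sqrt{T(\bar r)}$.

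\begin{proposition}\label{prop}
\textup{(i)} The minimum in \eqref{threshold} is attained at some $u_*$, and
\[
T(\bar r)=\max_{0\le r\le \bar r}\ \inf_{0<u<1}K(u,r).
\]
\textup{(ii)} We have $N\le u_*T(\bar r)\le T(\bar r)\le3N$, and $T(\bar r)/N\to1$ as $\bar r/h\to0$, uniformly in $m$.

\noindent\textup{(iii)} With unrestricted rank,
\[
T(h)=\min_{s>0}\left(hs+\frac ms\right)\left(1+\frac{s}{1+s^2}\right).
\]
\end{proposition}

Thus $T(h)=3h$ when $m=h$, and $T(h)/N\to2$ as $h/m\to0$. The threshold moves away from its bounded-rank value quickly. For $m=h$, the rank bounds $\bar r=h/45$, $h/8$ and $4h/9$ give $T(\bar r)/h=9/5$, $5/2$ and $3$.

\section{Rank selection and the adaptive nuclear norm}\label{sec3}

\subsection{Locating the gap}

Let $\B P$ be the projection onto the column space of $\B X$, and let $d_i=d_i(\B{PY})/\sigma$ for $i\le h$. These numbers are almost surely positive and distinct. Set $d_0=\infty$ and $d_{h+1}=0$. When the rank is large, the position of the gap between signal and noise depends on all the unknown $x_i$. We therefore fix a level $x>0$ on the scale of the signal and estimate where it falls on the scale of the data. Define
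\begin{equation}\label{omega}
g(\zeta)=\sum_{i=1}^h\frac{\zeta}{\zeta^2-d_i^2},\qquad
\omega_1(\zeta)=\zeta-g(\zeta)-\frac\alpha\zeta,\qquad \omega_2(\zeta)=\zeta-g(\zeta).
\end{equation}
The product $\omega_1\omega_2$ is the empirical subordination function, which \citet{vallet} used for subspace estimation.

On each interval $(d_{k+1},d_k)$, the functions $\omega_1\le\omega_2$ increase to $+\infty$, and $\omega_1$ starts from a limit in $[-\infty,0]$. The interval therefore contains exactly one point $\zeta_k$ with
\[
\omega_1(\zeta_k)>0,\qquad \omega_1(\zeta_k)\omega_2(\zeta_k)=x.
\]
Among these $h+1$ points we select the one farthest from the observed singular values, breaking ties arbitrarily:
\begin{equation}\label{rhat}
\hat r(x)=\mathop{\arg\max}_{0\le k\le h}\ \min_{1\le i\le h}|\zeta_k-d_i|.
\end{equation}

\subsection{Tuning the adaptive nuclear norm}

With weights $d_i(\B{PY})^{-\gamma}$, $\gamma\ge0$, the estimator $\hat{\B C}$ of \citet{chen} has fitted values obtained by replacing each non-zero singular value $d$ of $\B{PY}$ with $(d-\lambda d^{-\gamma})_+$. We take
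\begin{equation}\label{lambda}
\lambda=(\sigma\zeta_{\hat r(x)})^{\gamma+1},
\end{equation}
so that $\hat{\B C}$ has rank $\hat r(x)$. Beyond the singular value decomposition, this requires solving $h+1$ monotone scalar equations.

\section{Rank consistency and its limits}\label{sec4}

All results in this section concern the Gaussian model \eqref{model}. The letters $c$ and $L$ denote positive constants that depend only on $\epsilon$ and may change from line to line. Proofs are in the Appendix.

The first result says what $\hat r(x)$ counts. It does not need a low-rank signal.

\begin{lemma}\label{count}
Let $0<\epsilon<1$. Suppose that $\epsilon N\le x\le N/\epsilon$, that $\min_i|x-x_i|\ge\epsilon N$, and that $\kappa(x)\le1-\epsilon$. Then, on an event of probability at least $1-Lh^{-1/2}$,
\[
\hat r(x)=\#\{i:x_i>x\},\qquad \zeta_{\hat r(x)}\le L\sqrt m.
\]
On the same event, these conclusions also hold if the rule is computed with any $\hat\sigma$ satisfying $|\hat\sigma^2/\sigma^2-1|\le c\sqrt{h/m}$ in place of $\sigma$.
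\end{lemma}

The residual mean square has relative variance $2/\{(n-r_x)q\}$. It meets the last condition with probability tending to one whenever $(n-r_x)qh/m\to\infty$.

Let $\mathcal C(\tau,\bar r)$ be the set of $\B C$ such that $r(\B{XC})\le\bar r$ and every non-zero singular value of $\B{XC}$ is at least $\tau$. No upper bound is placed on the singular values.

\begin{theorem}\label{upper}
Let $0<\epsilon<1/2$, $\tau^2\ge(1+2\epsilon)\sigma^2T(\bar r)$ and $x=(1+\epsilon)u_*T(\bar r)$. For every $\B C\in\mathcal C(\tau,\bar r)$, the estimator tuned by \eqref{lambda} satisfies
\[
r(\hat{\B C})=\hat r(x)=r^*,\qquad \|\B X\hat{\B C}-\B{XC}\|_F^2\le L\sigma^2(r_x+q)r^*
\]
with probability at least $1-Lh^{-1/2}$.
\end{theorem}

Our main result is the converse.

\begin{theorem}\label{lower}
Let $0<\epsilon<1/2$, $\bar r\ge\epsilon h$ and $\tau^2\le(1-\epsilon)\sigma^2T(\bar r)$. Every estimator $\tilde r$, even one that is randomized and knows $\sigma$, $\tau$ and $\bar r$, satisfies
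\[
\inf_{\B C\in\mathcal C(\tau,\bar r)}\pr_{\B C}\bigl(|\tilde r-r^*|\le h^c\bigr)\le Lh^{-c}.
\]
\end{theorem}

An arbitrarily small fixed relative change in signal strength thus separates exact recovery from errors of polynomial size. Adding the classical two-point bound for small $\bar r$ gives the threshold in all regimes.

\begin{corollary}\label{cor}
Let $h\to\infty$, with $m\ge h$ and $1\le\bar r\le h$ varying arbitrarily and $\sigma$ known. If $\liminf\tau^2/\{\sigma^2T(\bar r)\}>1$, there is an estimator with
\[
\inf_{\B C\in\mathcal C(\tau,\bar r)}\pr_{\B C}(\tilde r=r^*)\to1,
\]
and it can be chosen without knowing $\tau$. If $\limsup\tau^2/\{\sigma^2T(\bar r)\}<1$, no estimator has this property.
\end{corollary}

For proportional dimensions and bounded normalized signals, it is known that a spectral gap divides the sample eigenvalues in the correct numbers \citep{loubaton,capitaine}. The first step in the proof of Lemma~\ref{count} is a version of this fact that is uniform in the signal and the aspect ratio. The disappearance of the gap does not by itself give a lower bound. Smooth spectral statistics have fluctuations of order one, so they remain sensitive to a change of one in the rank. Theorem~\ref{lower} shows that no way of combining them succeeds over the whole class.

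\section{Discussion}

Several questions remain. The constants obtained in Theorem~\ref{lower} come from a compactness argument, so the best exponent $c$ is not identified. That theorem assumes $\bar r\ge\epsilon h$; for smaller rank bounds we prove only that uniform consistency fails. We have not studied the critical window, or the numerical behaviour of \eqref{rhat} in small samples. Finally, the threshold is a Gaussian one. For another known error distribution, transforming the entries may lower it.

\appendix
\section{Technical details}

Let the columns of $\B Q$ be an orthonormal basis of the column space of $\B X$. The matrix $(\B I-\B P)\B Y$ is independent of $\B Q^\T\B Y$, and its law does not involve $\B C$. After dividing $\B Q^\T\B Y$ by $\sigma$ and transposing if necessary, we may work with
\[
Y=\Theta+Z\in\mathbb R^{h\times m}.
\]
Here $Z$ has independent standard normal entries, $\Theta$ can be any matrix, and its squared singular values are the $x_i$. By enlarging $L$, we may assume throughout that $h$ exceeds a constant depending on $\epsilon$. The dilation of a matrix $A$ is $\mathcal H(A)=\left(\begin{smallmatrix}0&A\\A^\T&0\end{smallmatrix}\right)$.

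\subsection*{Proof of Proposition \ref{prop}}

The function $K$ is concave in $r$. Each expression in braces is a series in powers of $u$ with non-negative coefficients, and so is log-convex in $\log u$. It follows that $K$ is convex in $\log u$, and the minimax theorem gives the identity in (i). Since $K(u,0)=N/u$ and $K(u,\bar r)\ge(1-u)^{-2}$, the minimum is attained and $u_*T(\bar r)\ge N$. If $\rho=\bar r/h<1$, the choice $u=1-\rho^{1/3}$ gives $T(\bar r)\le N(1/u+2\rho^{1/3})$. This proves the limit in (ii).

For (iii), put $A=(hs+m/s)/2$ and $B=(s+1/s)/2$. The identity $\sqrt{vv'}=\inf_s(sv+v'/s)/2$ gives $K=\inf_s\tilde K$, where
\[
\tilde K(u,s,r)=\frac Au+r\,\frac{(2B+1)u-B}{u(1-u)^2}.
\]
On the curve $u=B/(2B+1)$ we have $\tilde K=A(2+1/B)$ for every $r$. This is the function minimized in (iii), so its minimum is an upper bound for $T(h)$.

Take a minimizing $s$, the corresponding $u$, and $r=A(1-u)^2/B$. Stationarity in $s$ gives $hs/A=(2B^2+s)/\{B(2B+1)\}$. Since $s\le2B$,
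\[
\frac rh=\frac{s(B+1)^2}{(2B^2+s)(2B+1)}\le\frac{B+1}{2B+1}<1.
\]
For this $r$, both $\partial_u\tilde K$ and the derivative along the curve vanish. The function $\tilde K$ is a series of monomials in $u$ and $s$ with non-negative coefficients, so it is convex in $(\log u,\log s)$. The point is therefore a global minimum, which proves (iii). Taking $s=1/\beta$ gives $T(h)\le3N$. \qed

\subsection*{Proof of Lemma \ref{count}}

Put $k_0=\#\{i:x_i>x\}$ and $S(x)=\sum_i(x-x_i)^{-1}=a-b$. For $0\le s\le1$, let
\[
y_s(x)=x(1+sS)^2+\alpha s(1+sS).
\]
Using $S'=-a/x$, we find
\begin{equation}\label{regular}
1+sS\ge1-\kappa,\qquad y_s'(x)=(1-sb)^2-s^2a(a+\alpha/x)\ge(1-\kappa)^2.
\end{equation}
Also $|S|\le\beta/\epsilon$, and hence $cm\le y_1(x)\le Lm$. Choose $\delta_1>0$, depending only on $\epsilon$, so that the hypotheses hold with $\epsilon/2$ at all points within $2\delta_1N$ of $x$.

\medskip\noindent\emph{Step 1: the correct gap is open.}
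We use the method of characteristics, as in \citet{huang} and \citet{soosten}. Let $Y_s$ be a standard matrix Brownian motion started at $\Theta$, with $Y_1=Y$. Define
\[
\ell_i(s)=\frac{d_i^2(Y_s)-\alpha s}{N},\qquad \nu_s(u)=\frac1h\sum_i\frac1{u-\ell_i(s)},\qquad \psi_s(u)=\beta u+(1-\beta^2)s.
\]
If $\mu=\tr(z-Y_sY_s^\T)^{-1}$, It\^o's formula shows that $\log|\det(z-Y_sY_s^\T)|$ has drift $-\alpha\mu-z\mu^2+\partial_z(z\mu)$. Differentiating in $z$ and substituting $z=\alpha s+Nu$ gives, away from the spectrum,
\begin{equation}\label{sde}
d\nu_s=\{-\partial_u(\psi_s\nu_s^2)+h^{-1}\partial_u^2(\psi_s\nu_s)\}\,ds+dM_s.
\end{equation}
The local martingale $\partial_u^jM_s$ has quadratic variation rate
\begin{equation}\label{qv}
4\{(j+1)!\}^2h^{-3}\sum_i\psi_s(\ell_i)\,|u-\ell_i|^{-2j-4}.
\end{equation}

Let $\dot U_s=2\psi_s(U_s)\nu_s(U_s)$ with $U_0=x/N$. Let $V_s$ be the vector consisting of $U_s$ and $\nu_s^{(j)}(U_s)$ for $0\le j\le3$. In the drift of $\nu_s^{(j)}(U_s)$, the motion of $U_s$ cancels the derivative of order $j+1$ that comes from the first term of \eqref{sde}. So $V_s$ solves a closed polynomial differential equation with bounded coefficients, perturbed by the term with factor $h^{-1}$ and by a local martingale.

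The unperturbed equation can be solved explicitly. The functions
\[
\bar u_s=\frac{y_s(x)-\alpha s}{N}=\frac xN(1+sS)^2+(1-\beta^2)s^2\frac S\beta,\qquad \bar\nu_s=\frac{S/\beta}{1+sS}
\]
satisfy $\partial_s\bar u=2\psi_s(\bar u)\bar\nu$ and $\partial_s\bar\nu=-\beta\bar\nu^2$. Hence the unperturbed solution $\bar V_s$ consists of $\bar u_s$, $\bar\nu_s$ and the first three derivatives of $\bar\nu_s$ with respect to $\bar u_s$ as $x$ varies. As a function of $x/N$, $S/\beta$ and its first three derivatives are bounded. Together with \eqref{regular}, this gives $|\bar V_s|\le L$.

Fix a small $\delta_2>0$ and stop when $|V_s-\bar V_s|=\delta_2$. Until then $\nu_s'''(U_s)$ is bounded, which means that
\[
\sum_i|U_s-\ell_i(s)|^{-4}\le Lh.
\]
In particular, no $\ell_i(s)$ meets $U_s$. The same inequality bounds the perturbing drifts, and the rates \eqref{qv} for $j\le3$, by $Lh^{-1/2}$. By the inequalities of Doob and Gronwall, the probability of stopping by time one is at most a constant, depending on $\epsilon$ and $\delta_2$, times $h^{-1/2}$.

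Suppose that the process does not stop. Then exactly $k_0$ singular values of $Y$ exceed $\zeta=(\alpha+NU_1)^{1/2}$, and $|\zeta^2-y_1(x)|\le\delta_2N$. At this point, writing $\nu=\nu_1(U_1)$,
\[
\omega_2=\zeta(1-\beta\nu),\qquad \omega_1\omega_2/N=U_1(1-\beta\nu)^2-(1-\beta^2)\nu(1-\beta\nu).
\]
The last expression equals $x/N$ at $(\bar u_1,\bar\nu_1)$. Consequently $\omega_2\ge c\sqrt m$ and $|\omega_1\omega_2-x|\le L\delta_2N$.

Apply this argument at the four points $x\pm\delta_1N$ and $x\pm2\delta_1N$, with $\delta_2$ small in terms of $\epsilon$. The two outer values of $\zeta$ both lie in $(d_{k_0+1},d_{k_0})$, and the two inner values bracket $\zeta_{k_0}$. By \eqref{regular}, there is $c_0>0$ such that, with probability at least $1-Lh^{-1/2}$,
\begin{equation}\label{gap}
\min_i|\zeta_{k_0}-d_i|\ge c_0\sqrt h,\qquad
[y_1(x)-c_0N,\ y_1(x)+c_0N]\subset(d_{k_0+1}^2,d_{k_0}^2).
\end{equation}

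\medskip\noindent\emph{Step 2: an equation off the real axis.}
Let $\operatorname{Im}\zeta=\eta\sqrt h$ with $0<\eta<1$, and put $\mathcal G=\{\zeta-\mathcal H(Y)\}^{-1}$. Its diagonal blocks have traces $g$ and $g+\alpha/\zeta$. Let $\mathcal G^o$ be its off-diagonal block part, and let $\bar g$, $\bar\omega_1$, $\bar\omega_2$ be the expectations of the functions in \eqref{omega}. Gaussian integration by parts gives
\[
\{\operatorname{diag}(\bar\omega_1I_h,\bar\omega_2I_m)-\mathcal H(\Theta)\}\,\E\mathcal G
=I+\E\{(g-\bar g)\mathcal G\}+\E(\mathcal G^o\mathcal G).
\]
We have $\operatorname{Im}\bar\omega_j\ge\eta\sqrt h$. Thus $\mathcal G$, $\mathcal G^o$ and the inverse of the matrix in braces on the left all have norm at most $(\eta\sqrt h)^{-1}$. The Gaussian Poincar\'e inequality gives $\E|g-\bar g|^2\le(h\eta^4)^{-1}$. Multiplying by the inverse and taking the trace of the upper left block yields
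\begin{equation}\label{global}
\Bigl|\bar g-\bar\omega_2\sum_i(\bar\omega_1\bar\omega_2-x_i)^{-1}\Bigr|\le2\eta^{-4}h^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: no other gap is selected.}
Suppose that $\zeta=\zeta_k$ is at distance at least $c_0\sqrt h$ from all the $d_i$. Then $|g(\zeta)|\le L\min(\sqrt h,\zeta)$. Since $\zeta-\alpha/\zeta=g+\omega_1$ and $0<\omega_1\le\sqrt x$, we have $\zeta\le L\sqrt m$. Next, $\omega_2\ge\max(\sqrt x,\alpha/\zeta)\ge c\sqrt m$. It follows that
\begin{equation}\label{apriori}
c\sqrt m\le\zeta,\,\omega_2\le L\sqrt m,\qquad \omega_1\le L\sqrt h,\qquad|\zeta-\sqrt\alpha|\le L\sqrt h.
\end{equation}

Cover the last range by a deterministic grid of spacing $\eta\sqrt h$, shifted to height $\eta\sqrt h$. The grid has $O(1/\eta)$ points. For fixed $\eta$, Chebyshev's inequality gives $|g-\bar g|\le\eta\sqrt h$ at all of them, except with probability $O(h^{-2})$. At the grid point nearest to $\zeta_k$ we then have, for small $\eta$,
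\[
\bar g=g(\zeta_k)+O(\eta\sqrt h),\qquad \bar\omega_j=\omega_j(\zeta_k)+O(\eta\sqrt h),\qquad \bar\omega_1\bar\omega_2=x+O(\eta N),
\]
with implied constants independent of $\eta$. For large $h$, \eqref{global} gives $g(\zeta_k)=\omega_2(\zeta_k)S(x)+O(\eta\sqrt h)$. Equivalently,
\[
\omega_2(\zeta_k)=\zeta_k/\{1+S(x)\}+O(\eta\sqrt h).
\]
Substituting this in $x=\omega_2^2-\alpha\omega_2/\zeta_k$ gives $\zeta_k^2=y_1(x)+O(\eta N)$. For $\eta$ small in terms of $\epsilon$, \eqref{gap} forces $k=k_0$. Hence $\hat r(x)=k_0$.

Finally, put $v=\hat\sigma^2/\sigma^2$. In the original units, the rule based on $\hat\sigma$ solves $(\zeta-vg-v\alpha/\zeta)(\zeta-vg)=vx$. Let $|v-1|\le\delta_3\beta$ with $\delta_3$ small. The proof of \eqref{apriori} still applies. Where $\zeta\asymp\sqrt m$ and $|g|\le L\sqrt h$, each factor differs from $\omega_j$ by $O(\delta_3\sqrt h)$, so the equation changes by $O(\delta_3N)$. For sufficiently small $\delta_3\le\eta$, this preserves the bracketing in Step 1 and is absorbed by the errors in Step 3. \qed

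\subsection*{Proof of Theorem \ref{upper}}

Put $t=(1+\epsilon)T(\bar r)$, so that $x=u_*t$. Lowering every non-zero $x_i$ to $t$ increases $a$ and $b$. Therefore $\kappa(x)\le K(u_*,r^*)/t\le(1+\epsilon)^{-1}$. Proposition~\ref{prop} gives $N\le x\le6N$ and $\min_i|x-x_i|\ge\epsilon N$. Lemma~\ref{count}, with $\epsilon/6$, now gives $\hat r(x)=r^*$.

Each singular value of $\B{PY}$ is reduced by at most $\sigma\zeta_{\hat r}\le L\sigma\sqrt m$. Moreover $d_1(\B{PE})\le3\sigma\sqrt m$, except with probability $e^{-m/2}$ \citep[Lemma 3]{bunea}. So $\B X\hat{\B C}-\B{XC}$ has operator norm at most $L\sigma\sqrt m$ and rank at most $2r^*$. \qed

\subsection*{Proof of Theorem \ref{lower}}

We work with $\xi_i=x_i/N$ and a rectangular diagonal $\Theta$ with entries $\theta_i=\sqrt{N\xi_i}$. Let $\varphi(Y)\in[0,1]$ be invariant under left and right orthogonal transformations, and write
\[
f(\Theta)=F(\xi)=\E\varphi(\Theta+Z).
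\]
The aim is to show that if $F$ is insensitive to a large group of signal singular values, then it is also insensitive to a singular value lying anywhere below them.

\medskip\noindent\emph{Step 1: cycles.}
Cycle statistics are familiar from detection problems with a null hypothesis of pure noise \citep{mossel,banerjee}, and \citet{sohn} use Bessel's inequality to prove low-degree lower bounds. Here we apply both ideas at a signal of large rank and to arbitrary tests.

Regard rows and columns as vertices, and matrix entries as edges. Group the vertices into \emph{sites}. If $\xi_i>0$, row $i$ and column $i$ form one signal site. Every remaining row or column is a null site by itself. A \emph{cycle} $E$ is a set of $M\ge3$ edges joining $M$ distinct sites in cyclic order. Give each of its sites the factor
\[
z^{-1/2},\qquad \frac{z^{1/2}}{z-\xi_i}\qquad\text{or}\qquad\frac{\xi_i^{1/2}}{z-\xi_i},
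\]
according as it is a null site, a signal site whose two edges meet the same vertex, or a signal site whose two edges meet different vertices. The product $R_E(z)$ of the factors is rational, because as many sites have both edges at a row as have both at a column.

\begin{lemma}\label{cycles}
For each $\xi$ there is a real polynomial $G$ such that $G(\xi_i)=\partial F/\partial\xi_i$ whenever $\xi_i>0$, and
\[
\sum_{E}4N^{-|E|}\Lambda(R_E)^2\le1,\qquad\text{where}\quad \Lambda(R)=\frac1{2\pi\mathrm i}\oint G(z)R(z)\,dz.
\]
The sum is over all cycles, and the contour surrounds all poles.
\end{lemma}

\begin{proof}
Let $\partial_E$ denote differentiation once in each entry belonging to $E$. Then $\partial_Ef(\Theta)=\E\{\varphi(\Theta+Z)\prod_{e\in E}Z_e\}$. These products are orthonormal, so $\sum_E(\partial_Ef)^2\le1$. It suffices to find $G$ with the stated values and with
\begin{equation}\label{formula}
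\partial_Ef=2N^{-|E|/2}\Lambda(R_E)\quad\text{for all cycles }E.
\end{equation}

First take $f=\tr(\Theta\Theta^\T/N)^k=\frac12N^{-k}\tr\mathcal H(\Theta)^{2k}$. The derivative $\partial_Ef$ is a sum over closed walks that use each edge of $E$ once and otherwise move within signal sites. There are two orientations, and $2k$ positions for a marked edge of $E$. The moves within a site are generated by the appropriate entry of $\{\sqrt z-\mathcal H(\Theta)/\sqrt N\}^{-1}$, which is the factor assigned to that site. Thus $\partial_Ef$ is $2kN^{-|E|/2}$ times the coefficient of $z^{-k}$ in the expansion of $R_E$ at infinity. This is \eqref{formula} with $G=kz^{k-1}$.

A non-empty proper subset of $E$ meets some site exactly once. Changing the signs of the vertices of that site fixes $\Theta$, so the corresponding derivative of any invariant function vanishes. The chain rule therefore extends the conclusion to polynomials in the traces $\tr(\Theta\Theta^\T)^k$, and these are all the invariant polynomials.

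Our $f$ is entire. Its Taylor polynomials at the origin are invariant and converge locally uniformly with all derivatives. The requirements on $G$ form a finite linear system. The right-hand sides for which this system is solvable form a closed subspace, so it remains solvable in the limit.
\end{proof}

\noindent\emph{Step 2: the signal matrices.}
The function $r\mapsto\inf_uK(u,r)$ is non-negative and concave. Let $r_0$ maximize it on $[0,\bar r]$. Choose an integer $r=(1-\epsilon/2)r_0+\epsilon r'/2$ with $\bar r/4\le r'\le3\bar r/4$. Then $\inf_uK(u,r)\ge(1-\epsilon/2)T(\bar r)$ and $r\le(1-\epsilon/8)\bar r$. Put $\rho=r/h$ and $t=(1-\epsilon)T(\bar r)/N$. The triple $(\beta,\rho,t)$ belongs to the compact set $\mathcal K$ defined by
\[
0\le\beta\le1,\qquad \epsilon^2/8\le\rho\le1-\epsilon/8,\qquad 1/2\le t\le3,
\]
together with the requirement that, for all $0<z<t$,
\begin{equation}\label{super}
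\kappa_0(z):=\frac{\rho\beta t}{(z-t)^2}
+\left\{\frac{\rho z}{(z-t)^2}+\frac{1-\rho}{z}\right\}^{1/2}
\left\{\frac{\rho\beta^2z}{(z-t)^2}+\frac{1-\rho\beta^2}{z}\right\}^{1/2}\ge1+\frac\epsilon2.
\end{equation}
Indeed, $\kappa_0(z)=K(z/t,r)/(Nt)$.

We consider vectors $\xi$ with $r$ \emph{reservoir} coordinates in $[t,t+\delta]$, at most $\sqrt h$ \emph{moving} coordinates in $[0,t]$, and all other coordinates zero. The constant $\delta$ will come from Lemma~\ref{rational}.

To count cycles, encode the visits to null and reservoir sites by five letters:
\[
\begin{array}{c|l|c|c}
\text{letter}&\text{visit}&\text{weight}&\text{factor}\\\hline
\mathsf R_0&\text{null row}&1-\rho&z^{-1/2}\\
\mathsf C_0&\text{null column}&1-\rho\beta^2&z^{-1/2}\\
\mathsf R_1&\text{reservoir, both edges at the row}&\rho&z^{1/2}/(z-t)\\
\mathsf C_1&\text{reservoir, both edges at the column}&\rho\beta^2&z^{1/2}/(z-t)\\
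\mathsf S&\text{reservoir, one edge at each vertex}&\rho\beta t&1/(z-t)
\end{array}
\]
A word is \emph{admissible} if deleting its letters $\mathsf S$ leaves a possibly empty sequence $\mathsf{CRCR}\cdots\mathsf{CR}$, with any subscripts. Its \emph{type} is $\pi=(M,w,l)$ if it has length $M$ and its factors multiply to $z^w(z-t)^{-l}$. The weight of a word is the product of the weights of its letters. Let $W_\pi$ be the total weight of the admissible words of type $\pi$. For a list of nodes $\B v=(v_1,v_2,\ldots)$, define
\[
e_\pi(z;\B v)=\frac{W_\pi^{1/2}z^w}{\prod_{j\le l}(z-v_j)},
\]
and write $e_\pi(z)$ when all nodes equal $t$. These functions vanish at infinity if $M\ge1$. We use three further facts.

\begin{itemize}
\item[(a)] Concatenation of words gives $W_\pi W_{\pi'}\le W_{\pi+\pi'}$.
\item[(b)] The words $(\mathsf C_0\mathsf R_0)^j$ and $(\mathsf C_0\mathsf R_1)^j$ show that $z^{-j}$ and $\prod_{i\le j}(z-v_i)^{-1}$ are multiples of functions $e_\pi$. For each $j$, the multipliers are bounded on $\mathcal K$.
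\item[(c)] For even $M$ and $0<z<t$, the sum of $e_\pi(z)^2$ over the $O(M^2)$ types of length $M$ is at least $\kappa_0(z)^M/2$. To see this, write $\kappa_0=b_0+a_0$ for the two terms in \eqref{super}. The sum equals $\sum_j\binom M{2j}b_0^{M-2j}a_0^{2j}=\{(b_0+a_0)^M+(b_0-a_0)^M\}/2$.
\end{itemize}

Now let $\B v$ list reservoir coordinates whose indices are sampled uniformly without replacement. For $3\le M=O(\log h)$, and any non-zero moving coordinate $\xi_0$, we claim that
\begin{equation}\label{bessel}
\E_{\B v}\Lambda\{e_\pi(z;\B v)\}^2\le M,\qquad
\E_{\B v}\Lambda\left\{\frac{e_\pi(z;\B v)}{z-\xi_0}\right\}^2\le Lh.
\end{equation}
Label the letters of an admissible word by distinct sites of the appropriate kinds, and enter the first site through its column. This determines a cycle, and each cycle arises at most $2M$ times. Up to a factor $1-O(h^{-1/2})$, the number of choices for a label is $r$ for a reservoir site, $h-r$ for a null row and $m-r$ for a null column. Dividing by $N$ gives the tabulated weight multiplied by $\beta$ for a letter $\mathsf R$, by $1/\beta$ for a letter $\mathsf C$, and by $1/t$ for $\mathsf S$. The powers of $\beta$ cancel, and each $\mathsf S$ contributes a factor $\xi_i\ge t$ to $\Lambda(R_E)^2$. Since $\{1-O(h^{-1/2})\}^M\ge1/2$, Lemma~\ref{cycles} gives the first bound.

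For the second bound, append a null column and the row of $\xi_0$. Their factors multiply to $1/(z-\xi_0)$. There are at least $cm$ choices of the column, $m/N^2=1/h$, and each cycle arises at most twice. This proves \eqref{bessel}.

\medskip\noindent\emph{Step 3: rational approximation.}
The next lemma is where we need \eqref{super} on the whole interval between zero and the reservoir.

\begin{lemma}\label{rational}
There are $\delta\in(0,1)$ and $L$, depending only on $\epsilon$, with the following property. For every $(\beta,\rho,t)\in\mathcal K$ and $\xi_0\in[0,t]$, there are an integer $l_0\le L$, a monic complex polynomial $Q$ of degree $l_0-1$ with coefficients bounded by $L$, and numbers $\bar c_\pi\ge0$ with $\sum_\pi\bar c_\pi\le1/2$, such that for all $\B v\in[t,t+\delta]^{l_0}$,
\begin{equation}\label{representation}
1-\frac{(z-\xi_0)Q(z)}{\prod_{j\le l_0}(z-v_j)}=\sum_\pi c_\pi(\B v)e_\pi(z;\B v),\qquad|c_\pi(\B v)|\le\bar c_\pi.
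\end{equation}
The sum is over types with $1\le M\le L$ and $l\le l_0$.
\end{lemma}

\begin{proof}
Fix $(\beta,\rho,t,\xi_0)$, and first let all nodes equal $t$. We find a representation with $\sum|c_\pi|<1/4$. If $\xi_0=t$, take $l_0=1$ and $Q=1$, so that the left side vanishes. Suppose that $\xi_0<t$.

On the algebra $\mathcal A=\mathbb C[1/z,1/(z-t)]$, let $\|R\|$ be the infimum of $\sum|c_\pi|$ over finite representations $R=\sum c_\pi e_\pi$, with the empty word giving the constant function $1$. By (a) and (b), this is a finite submultiplicative seminorm. Gelfand's formula, applied after removing null elements and completing, states that $\lim_j\|R^j\|^{1/j}$ is the supremum of $|\chi(R)|$ over the characters $\chi$ with $|\chi|\le\|\cdot\|$. The limit is zero if there are none. Every character of $\mathcal A$ is evaluation at a point of the Riemann sphere other than $0$ and $t$. Hence
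\[
\lim_j\|R^j\|^{1/j}\le\max_{z\in\Sigma}|R(z)|,\qquad \Sigma=\{z:|e_\pi(z)|\le1\text{ for all }\pi\}.
\]
The set $\Sigma$ is compact in the sphere. It excludes $0$ and $t$ by (b), and it excludes $(0,t)$ by (c) and \eqref{super}.

In the coordinate $y=1/(z-t)$, the set $\Sigma$ is a compact subset of the plane that avoids the ray $(-\infty,-1/t]$. The point $y_0=1/(\xi_0-t)$ is on this ray, and so lies in the unbounded component of the complement. By Runge's theorem there is a polynomial $P$ with $P(y_0)=1$ and $|P|\le1/2$ on $\Sigma$. For large $j$, the function $R=(y/y_0)P(y)^j$ has $\|R\|<1/4$. It equals $1$ at $\xi_0$, vanishes at infinity, and has its only pole at $t$. Thus
\[
R=1-(z-\xi_0)Q(z)(z-t)^{-l_0}
\]
with $Q$ monic of degree $l_0-1$. Choose a representation of $R$ with $\sum|c_\pi|<1/4$. It has no constant term. Multiplying $Q$ by a power of $z-t$ makes $l_0$ at least as large as every $l$ that occurs.

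Now keep $Q$ and the $c_\pi$ fixed, and vary $(\beta,\rho,t,\xi_0,\B v)$. The difference between the two sides of \eqref{representation} is a rational function that vanishes at infinity and has denominator $z^A\prod_{j\le l_0}(z-v_j)$, for a fixed $A$. Expand it in the basis
\[
z^{-j}\quad(1\le j\le A),\qquad \prod_{i\le j}(z-v_i)^{-1}\quad(1\le j\le l_0).
\]
The coefficients are continuous and vanish at the original point. By (b), on a neighbourhood of that point they can be absorbed into the $c_\pi$ with $\sum\bar c_\pi\le1/2$. A finite cover of the compact set of $(\beta,\rho,t,\xi_0)$ gives uniform $\delta$ and $L$.
\end{proof}

\noindent\emph{Step 4: a small gradient on the reservoir implies a small gradient below it.}
Number the reservoir coordinates $1,\ldots,r$, and set $\xi_j^\circ=t+\delta/3+j\delta/(3r)$.

\begin{lemma}\label{propagation}
There is $c_1\in(0,1/2]$, depending only on $\epsilon$, with the following property. If
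\begin{equation}\label{small}
\sum_{j\le r}(\xi_j-\xi_j^\circ)^2\le\frac{\delta^2}{16},\qquad
\sum_{j\le r}\left(\frac{\partial F}{\partial\xi_j}\right)^2\le\frac{64}{\delta^2},
\end{equation}
then $|\partial F/\partial\xi_0|\le Lh^{-c_1}$ for every moving coordinate $\xi_0\in(0,t]$.
\end{lemma}

\begin{proof}
Take $G$ from Lemma~\ref{cycles}, and $Q$ and $l_0$ from Lemma~\ref{rational}. Let $k'=\lceil\log_2h\rceil$ and $3\le k<k'$. Sample $k'l_0$ reservoir indices without replacement, and divide their coordinates into lists $\B v^{(1)},\ldots,\B v^{(k')}$ of length $l_0$. Put
\[
D_i=\frac{Q(z)}{\prod_j(z-v_j^{(i)})},\qquad B_i=1-(z-\xi_0)D_i.
\]
Telescoping gives
\begin{equation}\label{telescope}
\frac1{z-\xi_0}=\sum_{j=0}^{k-1}B_1\cdots B_jD_{j+1}
+\sum_{j=k}^{k'-1}B_1\cdots B_jD_{j+1}+\frac{B_1\cdots B_{k'}}{z-\xi_0}.
\end{equation}
Applying $\Lambda$ to the left side gives $G(\xi_0)=\partial F/\partial\xi_0$. Denote the results for the three parts on the right by $I_1$, $I_2$ and $I_3$.

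Expand each $B_i$ by \eqref{representation}. By (b), each $D_i$ is also a combination of functions $e_\pi(z;\B v^{(i)})$ of bounded length, with bounded coefficients. By (a), a product of such functions on disjoint lists is a single $e_\pi$ times a constant in $[0,1]$. Its nodes are again a uniform sample without replacement. Therefore \eqref{bessel} gives
\begin{equation}\label{tail}
\E_{\B v}(|I_2|+|I_3|)\le L\sum_{j\ge k}\sqrt j\,2^{-j}+L\sqrt h\,2^{-k'}\le L\sqrt k\,2^{-k}+Lh^{-1/2}.
\end{equation}

Let $\mathcal J$ be the set of the first $kl_0$ sampled indices. The first sum in \eqref{telescope} has denominator $\prod_{j\in\mathcal J}(z-\xi_j)$ and a polynomial numerator bounded by $L^k$ on $[t,t+\delta]$. If these nodes are distinct, the residue theorem gives
\[
|I_1|\le L^k\sum_{j\in\mathcal J}|G(\xi_j)|\prod_{i\in\mathcal J\setminus\{j\}}|\xi_j-\xi_i|^{-1}.
\]
By \eqref{small}, at most $\sqrt h$ reservoir indices have $|\xi_j-\xi_j^\circ|>h^{-1/4}$. With probability tending to one, $\mathcal J$ avoids them and its points $\xi_j^\circ$ are at least $4h^{-1/4}$ apart. In that case $|\xi_i-\xi_j|\ge|\xi_i^\circ-\xi_j^\circ|/2$ on $\mathcal J$. Since the $\xi_j^\circ$ are equally spaced, successive conditioning gives
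\[
\E_{\B v}\sum_{j\in\mathcal J}\ \prod_{i\in\mathcal J\setminus\{j\}}|\xi_j^\circ-\xi_i^\circ|^{-1/2}\le L^k.
\]
Also, \eqref{small} gives $\E_{\B v}\sum_{j\in\mathcal J}|G(\xi_j)|\le Lkh^{-1/2}$. By Markov's inequality, some sample has the separation property and satisfies these two bounds and \eqref{tail}, without expectations, up to a factor of ten. For this sample,
\[
|G(\xi_0)|\le L^kh^{-1/2}+L\sqrt k\,2^{-k}.
\]
Take $k$ to be the integer part of a sufficiently small multiple of $\log h$.
\end{proof}

\noindent\emph{Step 5: changing the rank.}
Use $J=\lfloor h^{c_1/2}\rfloor$ moving coordinates, so that $r+J\le\bar r$. Let $\Theta^\circ$ have reservoir $\xi^\circ$ and all moving coordinates equal to $t$. Put $c=c_1/4$. There are at least $h^c/4$ disjoint intervals $[r_1-h^c,r_1+h^c]$ with integer centres $r_1\in[r,r+J]$. When the mean is $\Theta^\circ$ multiplied on both sides by independent Haar orthogonal matrices, one of these intervals, say $I$, contains $\tilde r$ with probability at most $4h^{-c}$.

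Let $\varphi$ be the conditional probability of $\{\tilde r\in I\}$ given $Y$, averaged over left and right orthogonal transformations of $Y$. Then $f(\Theta)$ is the average of $\pr(\tilde r\in I)$ over the orbit of $\Theta$, and $f(\Theta^\circ)\le4h^{-c}$. As a function of the moving coordinates, define
\[
\Psi=\min_{(\xi_1,\ldots,\xi_r)\in[t,t+\delta]^r}\Bigl\{F(\xi)+\frac{16}{\delta^2}\sum_{j\le r}(\xi_j-\xi_j^\circ)^2\Bigr\}.
\]
Since $0\le F\le1$, every minimizer satisfies the first inequality in \eqref{small}, and hence is an interior point. Stationarity gives $\partial F/\partial\xi_j=-32(\xi_j-\xi_j^\circ)/\delta^2$, which implies the second inequality.

In each moving coordinate, $\Psi$ is continuous on $[0,t]$ and locally Lipschitz on $(0,t]$. Wherever it is differentiable in $(0,t)$, its derivative equals that of $F$ at a minimizer. By Lemma~\ref{propagation}, moving one coordinate from $t$ to $0$ changes $\Psi$ by at most $Lh^{-c_1}$.

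Starting from $\Theta^\circ$, send moving coordinates to zero one at a time until the rank equals the centre of $I$. At the final minimizer,
\[
F\le\Psi\le4h^{-c}+LJh^{-c_1}\le Lh^{-c}.
\]
Some matrix in its orbit therefore has $\pr(|\tilde r-r^*|\le h^c)\le Lh^{-c}$. This matrix has rank at most $\bar r$, and its non-zero squared singular values are at least $Nt\ge\tau^2/\sigma^2$. It corresponds to a member of $\mathcal C(\tau,\bar r)$. \qed

\subsection*{Proof of Corollary \ref{cor}}

For the first assertion, use Theorem~\ref{upper} with $\epsilon=\epsilon_h$ decreasing to zero so slowly that $Lh^{-1/2}\to0$.

For the second, suppose that $\tau^2\le(1-2\epsilon)\sigma^2T(\bar r)$ for a fixed small $\epsilon$. By Proposition~\ref{prop}(ii), there is $\rho_0>0$ such that $\bar r\le\rho_0h$ implies $\tau^2\le(1-\epsilon)\sigma^2N$. When $\bar r>\rho_0h$, apply Theorem~\ref{lower} with $\min(\epsilon,\rho_0)$.

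When $\bar r\le\rho_0h$, we use the standard second moment argument \citep{montanari}. Compare $\Theta=0$ with $\Theta=\{(1-\epsilon)N\}^{1/2}uv^\T$, where $u$ and $v$ are independent uniform unit vectors. With primes denoting independent copies, the likelihood ratio has second moment under the null
\[
\E\exp\{(1-\epsilon)N\langle u,u'\rangle\langle v,v'\rangle\}\le\{1-(1-\epsilon)^2\}^{-1/2}.
\]
The inequality holds because the even moments of $\sqrt h\langle u,u'\rangle$ and $\sqrt m\langle v,v'\rangle$ are at most those of a standard normal variable. By the Cauchy--Schwarz inequality, if $\pr(\tilde r\ne0)\to0$ under the null, the same holds under the rank-one mixture. So $\tilde r$ is not uniformly consistent. \qed

\end{document}
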